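# On the limits of approximate monotonization of the training set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of keeping the heaviest part of a training set that agrees with monotonicity constraints. Suppose that the order on the replies has fixed dimension $d\ge2$ and that a fraction $\alpha$ of the weight can be kept. We determine, for every $\alpha$, the fraction that a polynomial algorithm can guarantee. It is given by the polygonal line through the points $(1/k,\,1/k^d)$, $k=1,2,\dots$. The lower bound uses the Unique Games Theorem. When the dimension is unrestricted, the problem on $n$ objects has a $2\sqrt n$-approximation, and we show that it has no $n^{1/3-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1. Introduction

A classifying rule is often required to be monotone, while its training set, being noisy, is not. One then discards some precedents and tries to keep as many as possible. Takhanov [1] posed this task in the following form.

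**MaxCMS.** We are given a set of $n$ objects with a partial order $\le^1$ and positive weights, a finite set of replies with a partial order $\le^2$, and a map $\varphi$ from objects to replies. A set $B$ of objects is *acceptable* if $u\le^1v$ implies $\varphi(u)\le^2\varphi(v)$ for all $u,v\in B$. The task is to find an acceptable set of maximal weight.

**Definition 1.** The total weight is denoted by $W$, and the maximal weight of an acceptable set by $\mathrm{opt}\cdot W$. If $\le^2$ is given as an intersection of $d$ total orders, the problem is called $d$-MaxCMS.

Throughout, $d$ is a constant and $[N]=\{1,\dots,N\}$. Weights are rational and are scaled to integers when needed.

The problem 1-MaxCMS is solved by network flows [1, 2, 3]. Takhanov proved that 2-MaxCMS is NP-hard and gave an approximate algorithm for it. If $\mathrm{opt}=\alpha$, his algorithm keeps weight at least $(\alpha-\frac14)W$, and at least $\alpha^2W$ when $\alpha\ge\frac12$. We ask how far such guarantees can be improved, especially when most of the data is noise.

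**Definition 2.** Let $\Gamma_d:(0,1]\to(0,1]$ be the function that satisfies $\Gamma_d(1/k)=1/k^d$ and is affine on $[\frac1{k+1},\frac1k]$ for every integer $k\ge1$.

Our main result is that $\Gamma_d$ is the exact answer for every $d\ge2$. Weight $\Gamma_d(\alpha)W$ can be kept in polynomial time (Theorem 4), and keeping $(\Gamma_d(\alpha)+\varepsilon)W$ is NP-hard for every $\alpha\in(0,1)$ (Theorem 7). For example, if $d=2$ and a third of the data is consistent, one can keep a ninth and cannot guarantee more. For general MaxCMS we prove a polynomial lower bound on the approximation ratio (Theorem 3).

Section 5 uses the Unique Games Theorem, conjectured by Khot [4] and proved in the recent preprint [5]. A reader who prefers not to rely on [5] may read the results of that section as conditional on Khot's conjecture. Sections 2–4 do not depend on it.

## 2. Training set monotonization and common antichains

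**Definition 3.** A *$d$-system* is a finite weighted set $V$ with $d$ strict partial orders $\prec_1,\dots,\prec_d$. A *common antichain* is a subset that is an antichain in each of them. We write $\mathrm{opt}$ for the largest fraction of the weight carried by a common antichain. The *height* of a system is the largest number of elements in a chain of one of its orders.

An instance of $d$-MaxCMS defines a $d$-system: put $u\prec_s v$ if $u<^1v$ and $\varphi(u)$ is strictly greater than $\varphi(v)$ in the $s$-th total order. Its common antichains are exactly the acceptable sets [1, Theorem 4]. These systems are special, since all their orders come from the single order $\le^1$. We show that they are nevertheless as hard as arbitrary ones.

**Theorem 1.** Let $d\ge2$. From a $d$-system $S$ of height at most $H$ and an integer $N\ge1$ one can construct, in time polynomial in $N$, $H$ and the size of $S$, an instance $I$ of $d$-MaxCMS such that
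$$\mathrm{opt}(S)\le \mathrm{opt}(I)\le \mathrm{opt}(S)+d^2/N .$$
The replies of $I$ form the grid $[NH]^d$ with the coordinatewise order.

**Proof.** Let $h_s(v)\in\{0,\dots,H-1\}$ be the largest size of a $\prec_s$-chain strictly below $v$. The objects are the pairs $(v,z)\in V\times[N]^d$, and $(v,z)$ has the weight of $v$. Put $(u,z)\le^1(v,z')$ if for every $s$
$$z_s<z'_s\qquad\text{or}\qquad z_s=z'_s\ \text{ and }\ u\preceq_s v .$$
This relation is an intersection of $d$ lexicographic preorders and is antisymmetric, so it is a partial order. Define $\varphi(v,z)_s=Hz_s-h_s(v)$. The order on the grid is the intersection of $d$ lexicographic total orders, of which the $s$-th compares coordinate $s$ first.

For $(u,z)\le^1(v,z')$ we have $\varphi(u,z)_s>\varphi(v,z')_s$ exactly when $z_s=z'_s$ and $u\prec_s v$. Hence $A\times[N]^d$ is acceptable for every common antichain $A$. This gives the first inequality.

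Now let $B$ be acceptable. Let $e_s$ be the vector with $0$ in position $s$ and $1$ elsewhere. At most $(d-1)N^{d-1}$ lines $z+\mathbb Ze_s$ meet $[N]^d$. For every $v$, every $s$ and every such line, delete from $B$ the last pair $(v,z)$ with $z$ on that line, if there is one. All these pairs are chosen in the original set $B$. Their weight is at most a fraction $d^2/N$ of the total.

Suppose that $(u,z)$ and $(v,z)$ both remain and $u\prec_sv$. Then $(v,z+ce_s)\in B$ for some $c>0$. This object lies above $(u,z)$, and the two violate monotonicity in coordinate $s$, which is impossible. So for each $z$ the remaining elements form a common antichain. This gives the second inequality. ∎

## 3. Inapproximability of MaxCMS

In this section the order on the replies is arbitrary. MaxCMS is an independent set problem [1], but it is easier to approximate than the general one, for a simple reason. Let $h$ be the largest size of a chain of objects.

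**Theorem 2.** MaxCMS can be approximated in polynomial time with ratio $\min(h,2\sqrt n)$.

**Proof.** The objects split into $h$ antichains, and every antichain is acceptable. This gives the ratio $h$.

For the other ratio, remove chains with more than $\sqrt n$ elements as long as possible, and split the rest into at most $\sqrt n$ antichains. There are at most $2\sqrt n$ parts, so one of them carries a fraction $1/(2\sqrt n)$ of an optimal set. On a chain, MaxCMS asks for a heaviest nondecreasing subsequence, which is found by dynamic programming. Solve the problem in each part and take the best answer. ∎

**Theorem 3.** Let $0<\varepsilon<\frac13$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm approximates MaxCMS with ratio $n^{1/3-\varepsilon}$, and none with ratio $h^{1-\varepsilon}$, even for unit weights.

The objects will be random views of a proof verifier, as in the reductions for cliques [7, 8]. The difficulty is to compare views using transitive relations only. For this we place them on lines whose directions are in convex position. Suk and Tomon [9] used convexity in a related way to construct Hasse diagrams of large chromatic number.

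**Proof.** We use the theorem of Samorodnitsky and Trevisan [6]. For every integer $q\ge2$, SAT has a nonadaptive polynomial verifier with logarithmic randomness that reads a constant number of proof bits and has at most $4^q$ accepting patterns for each random string. A satisfiable formula has a proof accepted with probability at least $\frac12$. For an unsatisfiable formula every proof is accepted with probability at most $2^{1-q^2}$.

Fix $q$ with $(2q+4)/q^2<\varepsilon/2$. Let $m$ be the length of the proof, padded to be at least the size of the formula. Put $t=\lceil\log_2m\rceil$ and $\ell=2^{q^2t}$. Both $m$ and $\ell$ are polynomial in the size of the formula.

*Views.* Pad each list of accepting patterns with dummy entries to length $4^q$. Choose independently $t$ random strings, and a uniform entry from the list of each. If some entry is a dummy, or two entries disagree on a bit, the view is *void*. Otherwise the view is their union, a partial map from $[m]$ to $\{0,1\}$. If a proof is accepted with probability $p$, then the view is nonvoid and agrees with this proof with probability $(p\,4^{-q})^t$.

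*Construction.* Let $Z$ be the set of polynomials $z(\xi)=z_2\xi^2+z_1\xi+z_0$ with coefficients in $[\ell]$. Give each $z\in Z$ an independent view $\psi_z$. The objects are the polynomials with nonvoid views, so $n\le\ell^3$. For $a\in[m]$ let $e_a=(\xi-a)^2$. Put $z<^1z'$ if one of the following holds:

1. $z(a)<z'(a)$ for all $a\in[m]$;
2. $z'-z=ce_a$ for an integer $c>0$ and some $a\in[m]$ at which both $\psi_z$ and $\psi_{z'}$ are defined.

The sum of two differences of these kinds is positive on all of $[m]$, unless both are of the second kind with the same $a$. Hence the relation is transitive. The value $z(1)+z(2)$ strictly increases along it, so $h\le10\ell$. Define
$$\varphi(z)=\bigl(z(a)+\psi_z(a),\ z(a)-\psi_z(a)\bigr)_{a\in[m]}\in\mathbb Z^{2m},$$
reading an undefined $\psi_z(a)$ as $0$. The replies are the values of $\varphi$, ordered coordinatewise.

A pair of the first kind never violates monotonicity. A pair of the second kind violates it exactly when $\psi_z(a)\ne\psi_{z'}(a)$. Call a set $z+\mathbb Ze_a$ with $z\in Z$ an *$a$-line*. Thus $B$ is acceptable if and only if, for every $a$ and every $a$-line, all members of $B$ on this line whose views are defined at $a$ give $a$ the same value.

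*Satisfiable formula.* The objects whose views agree with a good proof form an acceptable set. Its size is binomial with mean at least $2^{-(2q+1)t}\ell^3$. With probability $1-o(1)$ the size is at least half of this bound.

*Unsatisfiable formula.* Every $a$-line has a point $z\in Z$ with $z+e_a\notin Z$. So there are at most $(1+2a+a^2)\ell^2$ such lines, and at most $K=4m^3\ell^2$ lines for all $a$ together.

An assignment of a bit to every line gives each $z$ a proof $\Pi_z$, whose $a$-th bit is the bit of the $a$-line through $z$. For every acceptable set there is an assignment such that $\psi_z$ agrees with $\Pi_z$ for all its members.

Fix an assignment, and let $Y$ count the $z$ whose views are nonvoid and agree with $\Pi_z$. These events are independent and each has probability at most $1/\ell$. Therefore
$$\mathbb E\,2^Y\le(1+1/\ell)^{\ell^3}\le e^{\ell^2}\le2^K,\qquad \Pr[Y\ge3K]\le2^{-2K}.$$
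There are at most $2^K$ assignments. So with probability at least $1-2^{-K}$ every acceptable set has fewer than $3K$ elements.

Since $m\le2^t$, the ratio between the two bounds is at least
$$\frac{2^{-(2q+1)t}\,\ell}{24\,m^3}\ \ge\ \frac{\ell^{\,1-\varepsilon/2}}{24}.$$
For large formulas this exceeds both $n^{1/3-\varepsilon}$ and $h^{1-\varepsilon}$. Either approximation would thus decide SAT with bounded error. ∎

## 4. $d$-MaxCMS: the algorithm

We use the chain polytopes of [1]. Independent rounding of a point in their intersection gives $\mathrm{opt}^d\cdot W$. To obtain more, we first apply a nonlinear map that preserves every chain inequality. In packing theory such maps are called dual feasible functions [10].

**Theorem 4.** In a $d$-system one can find in polynomial time a common antichain of weight at least $\Gamma_d(\mathrm{opt})\,W$. The same therefore holds for acceptable sets in $d$-MaxCMS.

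**Lemma.** Let $c_k$ be the affine function that agrees with $x^d$ at $\frac1{k+1}$ and $\frac1k$, and let $g_k(x)=\max(c_k(x),0)^{1/d}$. If $x_1,\dots,x_p\ge0$ and $\sum x_i\le1$, then $\sum g_k(x_i)\le1$.

**Proof of lemma.** Discarding the terms with $g_k(x_i)=0$, we may assume that $p\ge1$ and all $c_k(x_i)$ are positive. The $d$-th root is concave, and $c_k$ is affine and increasing. Hence
$$\sum_i g_k(x_i)\le p\,c_k\Bigl(\frac1p\sum_i x_i\Bigr)^{1/d}\le p\,c_k(1/p)^{1/d}.$$
By convexity, $c_k(x)\le x^d$ for all $x\ge0$ outside the open interval $(\frac1{k+1},\frac1k)$. Since $p$ is an integer, $1/p$ lies outside this interval, so the right side is at most $1$. ∎

**Proof of theorem.** Let $n=|V|$ and let $w_v$ be the weights. The algorithm has three steps.

1. Maximize $\sum w_vx_v$ over all $x\ge0$ whose sum on every chain of every order is at most $1$. Let $x$ be an optimal solution and $\beta W$ its value.
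2. Put $k=\lfloor1/\beta\rfloor$ and $y_v=g_k(x_v)$. Let $a_s(v)$ be the largest sum of $y$ on a possibly empty $\prec_s$-chain strictly below $v$. Assign to $v$ the cube
$$Q_v=\prod_{s=1}^d\,[a_s(v),\,a_s(v)+y_v).$$
3. Find a point $\theta$ for which $A_\theta=\{v:\theta\in Q_v\}$ is heaviest, and output $A_\theta$.

The indicator of a common antichain is feasible in step 1, so $\beta\ge\mathrm{opt}$. If $u\prec_sv$, then $a_s(v)\ge a_s(u)+y_u$, so $Q_u$ and $Q_v$ are disjoint. Thus $A_\theta$ is a common antichain. By the lemma all cubes lie in $[0,1)^d$. For uniform $\theta\in[0,1)^d$ the mean weight of $A_\theta$ is therefore
$$\sum_v w_vy_v^d\ \ge\ \sum_v w_vc_k(x_v)=c_k(\beta)W=\Gamma_d(\beta)W\ \ge\ \Gamma_d(\mathrm{opt})W .$$

Step 1 is polynomial, because a violated inequality is found by a longest path computation. In step 3 it suffices to try the at most $n^d$ points whose coordinates are left endpoints.

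It remains to deal with the irrational numbers $y_v$. Take the weights to be integers, and let $b$ be the denominator of the rational number $\Gamma_d(\beta)W$. Round each $y_v$ down to a nonnegative rational with error less than $1/(dbW)$, which needs polynomially many bits. The chain inequalities are preserved, and the mean weight falls by less than $1/b$. The weight of the output is an integer, so it is still at least $\Gamma_d(\beta)W$. ∎

## 5. $d$-MaxCMS: the lower bound

It is enough to prove hardness at the vertices $(1/k,1/k^d)$ of the polygonal line, and we do so with systems of height $k$.

For $k=2$ transitivity imposes no restriction. The problem is then independent set in graphs with a given colouring in $2^d$ colours, to which the reduction of Kumar, Manokaran, Tulsiani and Vishnoi [12] applies. For $k\ge3$ there is a new obstacle. A chain may pass through a violated constraint of the unique game, and transitivity then makes two elements of the intended solution comparable. We remove this obstacle first.

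**Definition 4.** A *unique game* on a finite set $U$ with alphabet $[R]$ is a probability distribution on *constraints* $(u,v,\pi)$, where $u,v\in U$ and $\pi$ is a permutation of $[R]$. A labeling $L:U\to[R]$ *satisfies* the constraint if $L(v)=\pi(L(u))$. The *value* of the game is the maximum of $\Pr[L'(v)=\pi(L(u))]$ over pairs of labelings $L,L'$. The game is *symmetric* if $(u,v,\pi)$ and $(v,u,\pi^{-1})$ are equally likely. In that case $u$ and $v$ have the same distribution, denoted by $\nu$.

We use two known results.

* **Unique Games Theorem** [4, 5]. For every $\eta>0$ there is $R$ for which the following is NP-hard. Given a list of constraints over $[R]$ that forms a bipartite multigraph, distinguish the case where some labeling satisfies a fraction at least $1-\eta$ of them from the case where no labeling satisfies more than half.
* **Parallel repetition** (Rao [14]). For all $\gamma,\sigma>0$ there is $M$, independent of the alphabet, such that the $M$-fold product of any unique game of value at most $1-\gamma$ has value at most $\sigma$.

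Khot and Regev [11] obtained bipartite games in which most vertices of one side have all their constraints satisfied. We need this for neighbourhoods of any fixed radius.

**Theorem 5.** For every integer $D\ge1$ and every $\sigma\in(0,\frac12)$ there is $R$ such that it is NP-hard to distinguish the following cases for a symmetric unique game over $[R]$.

* **Yes:** there are a labeling $L$ and a set $U_0$ with $\nu(U_0)\ge1-\sigma$ such that $L$ satisfies every constraint on every walk of at most $D$ steps that starts in $U_0$.
* **No:** the value is at most $\sigma$.

**Proof.** Choose $M$ for $\gamma=1/(4D+2)$ and $\sigma$. Then take an instance of the Unique Games Theorem with $\eta=\sigma/M$. Replace each constraint by a path of $2D+1$ edges with new interior vertices. The middle edge carries the original permutation, and the other edges carry the identity. Choosing a uniform edge and a uniform orientation gives a symmetric game $\mathcal U$. We output its $M$-fold product, which is also symmetric.

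Suppose that a labeling satisfies a fraction $1-\eta$ of the original constraints. Extend it along the identity edges. Only the middle edges of the paths of violated constraints are now violated. Call a vertex *good* if it lies on the path of a satisfied constraint. The good vertices have measure at least $1-\eta$. A walk from a good vertex must make at least $D$ steps before it can use a violated edge. In the product, label the tuples coordinatewise and let $U_0$ consist of the tuples of good vertices. Its measure is at least $1-M\eta=1-\sigma$. A walk in the product projects to a walk in each coordinate, so we are in the Yes case.

Suppose that every labeling violates at least half of the original constraints. Then every labeling of $\mathcal U$ violates an edge on at least half of the paths, and hence a fraction at least $\gamma$ of all edges. The graph of $\mathcal U$ is bipartite. So the success probability of a pair $L,L'$ is the average of the fractions satisfied by the two labelings that equal $L$ on one side and $L'$ on the other. Thus $\mathcal U$ has value at most $1-\gamma$, and its product has value at most $\sigma$. ∎

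**Theorem 6.** For all $d,k\ge2$ and all sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $d$-systems of height at most $k$ with $\mathrm{opt}\ge\frac1k-\varepsilon$ from those with $\mathrm{opt}\le\frac1{k^d}+\varepsilon$.

Layered long codes were used for path problems in acyclic graphs by Svensson [13], and decoding by influences goes back to [16]. Here the codes take values in a star with long legs and the orders are defined by distances, so that transitivity is the triangle inequality.

**Proof.** *The star.* Put $D=5k$. Let $\Omega$ be the tree formed by $k$ paths of $D$ edges with a common endpoint. Denote its leaves by $\omega_0,\dots,\omega_{k-1}$. Let $\rho$ be the rotation that takes the leg of $\omega_a$ to the leg of $\omega_{a+1}$, with indices modulo $k$.

Add a loop at every vertex. Give the loops at the leaves a large common integer weight, and all other edges and loops weight $1$. Let $T$ be the random walk on this weighted graph and $\mu$ its stationary distribution. The large weight is chosen so that $\mu(\omega_0)\ge\frac1k-\frac\varepsilon2$. The walk is reversible, irreducible and aperiodic, so its nontrivial eigenvalues have absolute value at most some $\lambda<1$. Both $T$ and $\mu$ are invariant under $\rho$.

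On $\Omega^R$ we use the measure $\mu^R$ and let $T$ and $\rho$ act on all coordinates, independently in the case of $T$. The *influence* $\mathrm{Inf}_r(f)$ is the mean variance of $f$ in coordinate $r$ when the other coordinates are fixed. It is a convex function of $f$. We need two facts.

**(a)** There is $\tau>0$, independent of $R$, with the following property. If $g,g':\Omega^R\to[0,1]$ have means at least $\varepsilon/2$ and all their influences are at most $\tau$, then $\mathbb E[g(x)g'(x')]>0$, where $x\sim\mu^R$ and $x'$ is obtained from $x$ by one step of $T$.

This is a case of Mossel's theorem [15, Theorem 1.14]. Up to an error that tends to $0$ with $\tau$, that theorem bounds the expectation from below by the probability that two $\lambda$-correlated standard Gaussians fall into opposite tails of measure $\varepsilon/2$. This probability is positive because $\lambda<1$.

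**(b)** For $f:\Omega^R\to[0,1]$ we have $\sum_r\mathrm{Inf}_r(Tf)\le C$, where $C=1/(1-\lambda^2)$.

Indeed, expand $f$ in the product orthonormal eigenbasis of $T$. A basis function that depends on $i$ coordinates contributes at most $i\lambda^{2i}\le C$ times its squared coefficient.

The constants $\tau$ and $C$ depend only on $k$ and $\varepsilon$. Take a game from Theorem 5 with the above $D$ and with
$$\sigma<\min\Bigl(\frac\varepsilon2,\ \frac{\varepsilon\tau^2}{8Ck^d}\Bigr).$$

*Construction.* For $x\in\Omega^R$ define $\pi x$ by $(\pi x)_{\pi(r)}=x_r$. Form an undirected graph on $U\times\Omega^R$ with two kinds of edges:

1. $(u,x)$ is joined to $(u,x')$ if $x_r$ and $x'_r$ are equal or adjacent in $\Omega$ for every $r$;
2. $(u,x)$ is joined to $(v,\pi x)$ for every constraint $(u,v,\pi)$.

The elements of the system are the triples $(u,x,j)$ with $u\in U$, $x\in\Omega^R$ and $j\in\{0,\dots,k-1\}^d$. The weight of a triple is $\nu(u)\mu^R(x)k^{-d}$, so the total weight is $1$. Its *$s$-th position* is the vertex $(u,\rho^{j_s}x)$ of the graph.

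Put $(u,x,j)\prec_s(u',x',j')$ if $j_s<j'_s$ and the distance between the $s$-th positions is at most $5(j'_s-j_s)$. By the triangle inequality this is a strict partial order. Its chains have at most $k$ elements. Since $R$ is a constant, the construction is polynomial.

*Yes case.* Let $A$ consist of the triples with $u\in U_0$ and $x_{L(u)}=\omega_0$. Its weight is at least $(1-\sigma)(\frac1k-\frac\varepsilon2)\ge\frac1k-\varepsilon$.

Suppose that $(u,x,j)\prec_s(u',x',j')$ for two members of $A$. Their $s$-th positions are joined by a path of at most $D$ edges. At each vertex $(v,y)$ of this path consider the point $y_{L(v)}\in\Omega$. An edge of the first kind moves this point by at most one step. The edges of the second kind form a walk of at most $D$ steps from $u\in U_0$. So their constraints are satisfied, and they do not move the point at all. But the point travels from $\omega_{j_s}$ to $\omega_{j'_s}$, which are at distance $2D$. This contradiction shows that $A$ is a common antichain.

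*No case.* Suppose that a common antichain $A$ has weight greater than $k^{-d}+\varepsilon$. Let $f_{v,j}$ be the indicator of $\{x:(v,x,j)\in A\}$, and put
$$F_{v,j}=Tf_{v,j},\qquad G_{u,j}(x)=\mathbb E\bigl[F_{v,j}(\pi x)\mid u\bigr].$$
Here the expectation is over a constraint $(u,v,\pi)$ with the given first vertex. Since $v$ has distribution $\nu$, the weight of $A$ equals
$$k^{-d}\,\mathbb E_{u\sim\nu}\sum_j\mathbb E\,G_{u,j}.$$
Call $u$ *rich* if $\mathbb E\,G_{u,j}\ge\varepsilon/2$ for at least two vectors $j$. For any other $u$ we have $k^{-d}\sum_j\mathbb E\,G_{u,j}\le k^{-d}+\varepsilon/2$. So the rich vertices have measure at least $\varepsilon/2$.

Let $u$ be rich, with vectors $j\ne j'$, and choose $s$ with $j_s\ne j'_s$. Put
$$g(x)=G_{u,j}(\rho^{-j_s}x),\qquad g'(x)=G_{u,j'}(\rho^{-j'_s}x).$$
If $g(x)>0$, there are a constraint $(u,v,\pi)$ and an element $(v,y,j)\in A$ such that $y$ is one step of $T$ away from $\pi\rho^{-j_s}x$. Then $\rho^{j_s}y$ is one step away from $\pi x$. So the $s$-th position of this element is within distance $2$ of $(u,x)$. The same reasoning applies to $g'$ and $j'$.

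If $g(x)g'(x')>0$ for some step $(x,x')$ of $T$, we therefore obtain two elements of $A$, with vectors $j$ and $j'$, whose $s$-th positions are within distance $5$. They would be comparable in $\prec_s$. Hence $\mathbb E[g(x)g'(x')]=0$. Rotations preserve means and influences, so by (a) there are a vector $j(u)$ and a coordinate $L(u)$ with
$$\mathrm{Inf}_{L(u)}\bigl(G_{u,j(u)}\bigr)>\tau .$$

By convexity, $\mathbb E[\mathrm{Inf}_{\pi(L(u))}(F_{v,j(u)})\mid u]>\tau$. Influences are at most $1$. So, with conditional probability at least $\tau/2$, the label $\pi(L(u))$ belongs to the list
$$\Lambda(v)=\{r:\ \mathrm{Inf}_r(F_{v,j})\ge\tau/2\ \text{ for some } j\}.$$
By (b), $|\Lambda(v)|\le2Ck^d/\tau$. Choose $L'(v)$ uniformly from $\Lambda(v)$ when this list is nonempty, and choose all undefined labels arbitrarily. The mean success probability of the pair $L,L'$ is at least
$$\frac\varepsilon2\cdot\frac\tau2\cdot\frac{\tau}{2Ck^d}>\sigma ,$$
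which contradicts the No case. ∎

**Theorem 7.** Let $d\ge2$ and $\alpha\in(0,1)$. For every sufficiently small $\varepsilon>0$ it is NP-hard to distinguish instances of $d$-MaxCMS with $\mathrm{opt}\ge\alpha$ from those with $\mathrm{opt}\le\Gamma_d(\alpha)+\varepsilon$. This holds even for unit weights and a fixed grid of replies that depends only on $d$, $\alpha$ and $\varepsilon$.

**Proof.** Choose a rational $\alpha'\in(\alpha,1)$ with $\Gamma_d(\alpha')\le\Gamma_d(\alpha)+\varepsilon/3$. Write
$$\alpha'=\frac tk+\frac{1-t}{k+1},\qquad 0\le t\le1 .$$
From one SAT formula construct the systems of Theorem 6 for $k$ and for $k+1$, with error at most $\min(\alpha'-\alpha,\varepsilon/3)$. For $k=1$ use a single element. Take their disjoint union, scaled to total weights $t$ and $1-t$, and omit a part of weight $0$.

The optimal weight is additive over the parts. So $\mathrm{opt}\ge\alpha$ if the formula is satisfiable, and otherwise
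$$\mathrm{opt}\le\frac t{k^d}+\frac{1-t}{(k+1)^d}+\frac\varepsilon3\le\Gamma_d(\alpha)+\frac{2\varepsilon}3 .$$
Now apply Theorem 1 with $H=k+1$ and $N=\lceil3d^2/\varepsilon\rceil$.

All weights in the construction have a common denominator of polynomial magnitude. Replacing each object by a proportional number of mutually incomparable copies gives unit weights and does not change $\mathrm{opt}$. ∎

## 6. Conclusion

Let us compare these results with the bounds of [1]. For $d=2$, Theorems 4 and 7 show that, unless $\mathrm P=\mathrm{NP}$, the best polynomial guarantee is
$$\Gamma_2(\alpha)=\alpha^2+\Bigl(\frac1k-\alpha\Bigr)\Bigl(\alpha-\frac1{k+1}\Bigr),\qquad \frac1{k+1}\le\alpha\le\frac1k .$$
Thus the guarantee $\alpha^2W$, proved in [1] for $\alpha\ge\frac12$, can be achieved at every noise level. It is optimal exactly when $1/\alpha$ is an integer, and at every other $\alpha$ it can be improved by exactly the second term. The largest value of $\alpha-\Gamma_2(\alpha)$ is $\frac14$, so the uniform additive error $W/4$ of [1] cannot be reduced.

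Theorem 6 also shows that a trivial algorithm is optimal for very noisy data. A system of height $k$ splits by levels into $k^d$ common antichains. Even when almost a fraction $1/k$ of the weight can be kept, one cannot guarantee more than the fraction $1/k^d$ that the heaviest of them provides.

For unrestricted replies we know of no earlier lower bound beyond the NP-hardness of exact solution in [1]. Theorems 2 and 3 determine the exponent of the best ratio in terms of the height $h$. In terms of $n$ they place it between $\frac13$ and $\frac12$, and we leave its exact value open.
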